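\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\epsilon}

\title{Sharp Signal Thresholds and a Parity Effect for\\ Benign Overfitting in Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cao and Gu showed that an $\ell_p$-adversarially trained linear classifier can fit noisy labels from a sub-Gaussian mixture and still generalize, if the training radius is bounded and the signal satisfies $\|\mu\|_2\gg d^{1/4}$. We determine how far these two conditions can be relaxed, for bounded symmetric noise and signals without large coordinates. Our upper and lower bounds cover every $p\in[1,\infty)$ and every radius up to the margin of the data. The signal threshold is $(d/n)^{1/4}$ if $p\ge2$, or if the radius is at most a $1-C/\sqrt n$ fraction of the margin. Closer to the margin, it depends on the noise distribution. For $\ell_1$ perturbations, Rademacher noise and $d\ge n^3$, the threshold is $\sqrt n$ when the sample size $n$ is even, and $\sqrt d/n$ when it is odd. Thus benign overfitting can occur at a signal strength independent of the dimension, and one extra training example can reduce a nearly optimal classifier to random guessing. For fixed $n$, the best possible exponent of $d$ is $\min\{1/4,(p-1)/(2p)\}$, and for $p=1$ every exponent in $[0,1/2]$ occurs.
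\end{abstract}

\section{Introduction}

An over-parameterized classifier can fit mislabeled training examples and still predict well. A standard model for this benign overfitting is the mixture $x=\tilde y\mu+\xi\in\R^d$, where $\xi$ has independent sub-Gaussian coordinates and the label $\tilde y$ is flipped with probability at most $\eta$ \cite{CL}. Chen, Cao and Gu \cite{CCG} extended the theory to adversarial training with $\ell_p$ perturbations of radius $\eps$. With $1/p+1/q=1$, their bound on the limiting risk is
\[
\eta+\exp\bigg(-c\,\frac{(\|\mu\|_2^2-4\eps\|\mu\|_q)^2}{(C+\eps)^2d}\bigg).
\]
For a fixed sample size $n$ and $\|\mu\|_2=d^r$, this gives benign overfitting when $r>1/4$. They require $\eps$ to be below the $\ell_p$ margin $\bar\gamma$ of the data, without which the perturbed examples cannot be fitted. They also require $\eps$ to be at most a constant and at most $c\|\mu\|_2^2/\|\mu\|_q$.

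We ask whether $1/4$ is the true exponent, and what happens on the rest of the range $\eps\le\bar\gamma$. There is a natural guess. Under Gaussian noise, no method learns an unknown $\mu$ with $\|\mu\|_2\ll(d/n)^{1/4}$ \cite{GV,Nd}. Benign overfitting of the maximum margin classifier is also known to be insensitive to the noise distribution \cite{HVZ}. One would therefore expect the same threshold throughout.

This guess fails in both directions. Take $p=1$, $\eps=\bar\gamma$ and noise uniform on $\{\pm1\}^d$. Each coordinate of the trained classifier is then decided by a weighted vote of the $n$ examples. Suppose for a moment that the weights are equal. If $n$ is odd, the noise always produces a majority, and a small $\mu_j$ never changes the outcome. If $n$ is even, a fraction of order $n^{-1/2}$ of the votes are tied, and the signal decides all of these, however weak it is. The actual weights depend on the data and on the flipped labels, and an arbitrarily small change in them breaks the ties. We prove that the effect nevertheless survives, and that it determines the threshold as soon as $d\gg n^3$.

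Our contributions are as follows.
\begin{itemize}
\item We bound the signal captured by adversarial training from above and below, for every $p\in[1,\infty)$, every $\eps\in[0,\bar\gamma]$ and every bounded symmetric noise law. The bounds depend on the law through the small-ball probabilities of a sum of $n$ noise variables (Theorem~\ref{thm:main}).

\item We show that the threshold is $(d/n)^{1/4}$ if $p\ge2$ or $\eps\le(1-C/\sqrt n)\bar\gamma$. For Rademacher noise, $d\ge n^3$ and $\eps$ near $\bar\gamma$, it is as follows (Theorem~\ref{thm:thr}).
\[
\begin{array}{c|ccc}
 & p=1 & 1<p<2 & 2\le p<\infty\\ \hline
n\text{ even} & \sqrt n & n^{1/p-1/2}\,d^{1/(2q)} & (d/n)^{1/4}\\
n\text{ odd} & \sqrt d/n & (d/n)^{1/4} & (d/n)^{1/4}
\end{array}
\]
No radius and no bounded symmetric law improves on the first row. For $p=1$ and fixed odd $n$, we construct laws with any prescribed exponent in $[0,1/2]$ (Theorem~\ref{thm:exp}).

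\item For $\eps\ge\bar\gamma/2$, we determine up to constants the largest test-time attack that the classifier withstands. In the even Rademacher case with $p=1$, it is within a factor $O(\sqrt n)$ of what a linear classifier that knows $\mu$ can withstand (Theorem~\ref{thm:adv}).
\end{itemize}

\textbf{Notation.} The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$, $\eta$ and the variance bound $\kappa$ below. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $x_+=\max\{x,0\}$, and we call $\mu$ \emph{flat} if all $|\mu_j|$ are equal and nonzero.

\section{Related Work}

\textbf{Adversarial Training.} Exact asymptotics for linear adversarial training are known for Gaussian data with $d$ proportional to $n$ \cite{JS,TPT}. Interpolation can harm robustness in linear models \cite{Don,HZ}. The positive results of \cite{CCG} have been extended to two-layer networks \cite{WZA} and to vision transformers \cite{ViT} under moderate perturbations. Schmidt et al.\ \cite{Sch} observed that discrete data can make robust learning easier, using a nonlinear preprocessing step designed for the distribution. Our classifier is linear, and its training uses no knowledge of the noise law.

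\textbf{Implicit Bias.} Gradient descent on the adversarial loss converges in direction to the maximizer of the adversarial margin \cite{Li}; see \cite{FP} for large steps. Sign descent and Adam, run without perturbations, maximize the $\ell_\infty$-normalized margin \cite{Gun,ZZC}. This is the endpoint $p=1$, $\eps=\bar\gamma$ of our results.

\textbf{Benign Overfitting and Universality.} For the maximum $\ell_2$-margin classifier on mixtures, the bound of \cite{CL} was sharpened to the exponent $n\|\mu\|_2^4/d$ in \cite{CGB,WT}, and the theory was extended to much more general noise in \cite{HVZ}. Barzilai and Shamir \cite{BS} treat minimum norm regression for general norms and non-Gaussian inputs. Appendix~\ref{app:cmp} compares their results with ours. The role of small-ball probabilities has a classical analogue: the rate of least absolute deviation regression is set by the error distribution near zero \cite{Kn}. We are not aware of an earlier benign overfitting threshold that depends on the parity of the sample size.

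\section{Problem Setting and Preliminaries}

We use the model of \cite{CL,CCG}. The clean label $\tilde y$ is uniform on $\{\pm1\}$, and $x=\tilde y\mu+\xi$, where $\xi$ is independent of $\tilde y$ and has i.i.d.\ coordinates. The observed label $y\in\{\pm1\}$ may depend on $(x,\tilde y)$ in any way, subject to $\PP[y\ne\tilde y]\le\eta$ for a fixed $\eta<1/2$. The training set consists of $n$ independent copies $(x_i,y_i)$, and we put $z_i=y_ix_i$.

Fix $p\in[1,\infty)$ with conjugate exponent $q$. Counting ties as errors, the risk of $\theta$ under $\ell_p$ attacks of radius $\eps_0$ is
\[
\cR_{\eps_0}(\theta)=\PP\big[y\,\theta^\top x\le\eps_0\|\theta\|_q\big].
\]
The standard risk is $\cR_0$. The \emph{clean risk} $\tilde\cR_{\eps_0}$ is defined with $\tilde y$ in place of $y$, so $|\cR_{\eps_0}-\tilde\cR_{\eps_0}|\le\eta$.

Adversarial training with radius $\eps$ starts from $\theta_0=0$ and iterates
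\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\alpha_t\nabla L(\theta_t),\qquad
L(\theta)=\sum_{i=1}^n\exp\big(-z_i^\top\theta+\eps\|\theta\|_q\big),
\end{equation}
where $\nabla L$ is any subgradient. The two margins are
\begin{equation}\label{eq:margin}
\bar\gamma=\max_{\|\theta\|_q=1}\min_iz_i^\top\theta,\qquad
\gamma=\max_{\|\theta\|_2=1}\Big(\min_iz_i^\top\theta-\eps\|\theta\|_q\Big).
\end{equation}
Let $w$ be any maximizer in the definition of $\gamma$. If $\bar\gamma>0$ and $\eps\in[0,\bar\gamma]$, then $\gamma\ge0$ and $w$ fits every training label. If $\eps<\bar\gamma$, then $w$ also fits every perturbed example, and it is the limiting direction of \eqref{eq:gd} (Lemma~\ref{lem:gd}). We measure the radius by its relative gap to the margin,
\[
g=1-\eps/\bar\gamma\in[0,1].
\]

\section{Main Results}

We make two assumptions throughout.

\begin{assumption}\label{as:noise}
The noise coordinates are symmetric, with $|\xi_j|\le1$ and $\E\xi_j^2\ge\kappa>0$.
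\end{assumption}
These laws form a subclass of those allowed in \cite{CCG}.

\begin{assumption}\label{as:size}
Let $\delta\in(0,1)$ and $m=\max\{1,2p-3\}$. For a sufficiently large $C_0=C_0(p,\eta,\kappa)$,
\[
n\ge C_0\log(e/\delta),\qquad d\ge C_0n^m,\qquad \sqrt n\,\|\mu\|_\infty\le1/C_0 .
\]
\end{assumption}
For $p\le2$ this needs only linear over-parameterization. For flat $\mu$, the last inequality is the condition $d\ge Cn\|\mu\|_2^2$ of \cite{CCG}.

Let $S=n^{-1/2}(\xi_1+\dots+\xi_n)$ be a normalized sum of $n$ independent noise coordinates. For $K>0$ and $a\ne0$, define
\[
W_K(a)=\begin{cases}
\dfrac{\PP[\,|S|\le K(g+|a|)\,]}{g+|a|},&p=1,\\[2ex]
\E\,\dfrac1{g+(|a|+|S|)^{2-p}},&1<p<2,\\[2ex]
1,&p\ge2,
\end{cases}
\qquad
M_K(\mu)=\sqrt{\frac nd}\sum_{j:\,\mu_j\neq0}\mu_j^2\,W_K(\sqrt n\mu_j).
\]
Thus $W_K$ is the factor by which a coordinate's contribution differs from its share of the usual rate $\sqrt{n/d}\,\|\mu\|_2^2$.

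\begin{theorem}[Standard Risk at Every Radius]\label{thm:main}
There is a constant $K\ge2$ such that, with $M_-=M_{1/K}$ and $M_+=M_K$, the following holds with probability at least $1-\delta$. The margin satisfies $\bar\gamma\asymp d^{1/p}/\sqrt n$. For all $\eps\in[0,\bar\gamma]$, all maximizers $w$, and all $T\ge1$ with $T\sqrt n\|\mu\|_\infty\le1$,
\begin{equation}\label{eq:main}
\mu^\top w\ge cM_-(\mu)-C,\qquad |\mu^\top w|\le\frac CT\big(M_+(T\mu)+1\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
\tilde\cR_0(w)\le\exp\big(-(\mu^\top w)_+^2/2\big),\qquad
\big|\tilde\cR_0(w)-\tfrac12\big|\le C\Big(|\mu^\top w|+\sqrt{n^m/d}\Big).
\end{equation}
\end{theorem}

For $T=1$, the two bounds in \eqref{eq:main} differ only in their constants. Larger $T$ lets us show that the classifier is at chance level when the signal is weak. All results below hold on the event of Theorem~\ref{thm:main}.

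We say that $\mu_*$ is \emph{the threshold} if, for flat $\mu$,
\begin{align}
\|\mu\|_2\ge C\mu_*\ &\Longrightarrow\ \cR_0(w)\le\eta+\exp\big(-c\|\mu\|_2^2/\mu_*^2\big),\label{eq:above}\\
\|\mu\|_2\le c\mu_*\ &\Longrightarrow\ \big|\tilde\cR_0(w)-\tfrac12\big|\le C\Big(\|\mu\|_2/\mu_*+\sqrt{n^m/d}\Big).\label{eq:below}
\end{align}
Put
\[
\mu_{\rm std}=(d/n)^{1/4},\qquad
\mu_{\rm even}=\min\big\{\mu_{\rm std},\,n^{1/p-1/2}d^{1/(2q)}\big\},\qquad
\mu_{\rm odd}=\max\big\{\mu_{\rm std},\,\sqrt d/n\big\}.
\]

\begin{theorem}[Sharp Thresholds and Parity]\label{thm:thr}\leavevmode
\begin{enumerate}
\item[(a)] If $p\ge2$ or $g\ge C/\sqrt n$, the threshold is $\mu_{\rm std}$ for every noise law.
\item[(b)] If $1\le p<2$, then \eqref{eq:below} holds with $\mu_*=\mu_{\rm even}$ for every noise law and every radius.
\item[(c)] For Rademacher noise, even $n$, $1\le p<2$ and $g\le d^{-1/2}$, the threshold is $\mu_{\rm even}$.
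\item[(d)] For Rademacher noise and odd $n$, the threshold is $\mu_{\rm odd}$ if $p=1$ and $g\le c/\sqrt n$. It is $\mu_{\rm std}$ at every radius if $p>1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $n$, parts (a)--(c) show that the exponent $1/4$ of \cite{CCG} can be lowered to $\min\{1/4,1/(2q)\}$ and no further. Parts (a) and (d) show that the threshold $\mu_{\rm std}$ is valid up to radius $(1-C/\sqrt n)\bar\gamma$, and that for $p=1$ this range is optimal up to the value of $C$.
\end{remark}

\begin{remark}
Take $p=1$, Rademacher noise, $d=n^7$ and $g=d^{-1/2}$. Then $\mu_{\rm even}=n^{1/2}$, $\mu_{\rm std}=n^{3/2}$ and $\mu_{\rm odd}=n^{5/2}$. For flat $\mu$ with $\|\mu\|_2=n$ or $\|\mu\|_2=n^2$, the clean risk of adversarial training tends to $0$ along even $n$ and to $1/2$ along odd $n$. Standard training fails for the first signal and succeeds for the second, whatever the parity.
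\end{remark}

\begin{remark}
The endpoint $g=0$ is included. Hence (c) and (d) apply to every limit direction of any method whose $\ell_\infty$-normalized margin converges to its maximum. This includes Adam without a stability constant, under the assumptions of \cite{ZZC}.
\end{remark}

\begin{theorem}[Every Exponent Occurs]\label{thm:exp}
Let $p=1$ and $\kappa=1/4$. Fix an odd $n\ge C_0\log(e/\delta)$ and any $r_*\in[0,1/2]$. There is a noise law satisfying Assumption~\ref{as:noise} with the following property. Let $\mu$ be flat with $\|\mu\|_2=d^r$, where $0<r<1/2$, and let $g\le d^{-1/2}$. As $d\to\infty$, the clean risk $\tilde\cR_0(w)$ tends to $0$ if $r>r_*$ and to $1/2$ if $r<r_*$.
\end{theorem}

Oddness is essential here. For even $n$, Lemma~\ref{lem:ball}(ii) shows that no noise law has an exponent above $1/4$.

\begin{theorem}[Adversarial Risk]\label{thm:adv}
For a test radius $\eps_0\ge0$, put $\varrho=\eps_0d^{1/q-1/2}$. If $p\ge2$ or $\eps\ge\bar\gamma/2$, then
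\[
\cR_{\eps_0}(w)\le\eta+\exp\Big(-\tfrac12\big(cM_-(\mu)-C-C\varrho\big)_+^2\Big).
\]
For every $p$ and every $\eps\in[0,\bar\gamma]$,
\[
\cR_{\eps_0}(w)\ge1-\eta-\exp\Big(-\tfrac12\big(c\varrho-CM_+(\mu)-C\big)_+^2\Big).
\]
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:thr}(c), let $p=1$ and let $\mu$ be flat with $\|\mu\|_2\gg\sqrt n$. Then $M_-(\mu)\gtrsim\|\mu\|_1/\sqrt{nd}$, so the adversarial risk is at most $\eta+o(1)$ for all $\eps_0\le c\|\mu\|_1/\sqrt n$. By H\"older's inequality, no linear classifier has clean adversarial risk below $1/2$ when $\eps_0\ge\|\mu\|_1$. For fixed $n$ and $\|\mu\|_2=d^r$, adversarial training thus reaches the optimal order $d^{r+1/2}$. Standard training fails once $\eps_0\gg d^{2r}+\sqrt d$.
\end{remark}

\begin{remark}
The parity effect occurs at training radii outside the assumptions of \cite{CCG}, so it does not contradict their theorems. These radii exceed $\|\mu\|_p$, and no linear classifier is robust at the training radius itself. The gain comes from training against a stronger attack than the one used at test time.
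\end{remark}

\section{Proof Outline of the Main Results}

We do not track the ties directly. We compare the optimal value of the margin problem with its values when the signal is removed or enlarged. This only requires the dual weights to lie within a small constant distance of uniform. The lemmas are proved in Appendix~\ref{app:proofs}.

\textbf{Concentration of the training data.} Write $z_i=s_i(\mu+\zeta_i)$, where $s_i=y_i\tilde y_i$. By symmetry, the $\zeta_i$ are independent copies of $\xi$. The signs $s_i$ may depend on them. Put
\[
a=\sqrt n\,\mu,\qquad \beta=\frac1n\sum_is_i,\qquad \rho_0=\frac{1-2\eta}4,\qquad k=\max\{1,p-1\},
\]
so that $m=2k-1$. For $\lambda\in\R^n$, let
\[
v(\lambda)=\sum_i\lambda_iz_i=\rho(\lambda)a+\sum_i\lambda_is_i\zeta_i,\qquad
\rho(\lambda)=\frac1{\sqrt n}\sum_i\lambda_is_i,\qquad
S_\lambda=\sum_i\lambda_i\xi_i ,
\]
where the scalars $\xi_i$ are those in the definition of $S$. The dual weights range over $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=\sqrt n\}$, whose center is $\bar\lambda=n^{-1/2}(1,\dots,1)$. Let $\cF$ be the class of even convex $f:\R\to\R$ with $f(0)=0$ whose one-sided derivatives satisfy $|f'(v)|\le(1+|v|)^m$.

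\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, we have $\beta\ge2\rho_0$ and
\begin{equation}\label{eq:conc}
\bigg|\sum_{j=1}^d\Big[f\Big(\nu a_j+\sum_i\lambda_i\zeta_{ij}\Big)-\E f(\nu a_j+S_\lambda)\Big]\bigg|\le C\sqrt{nd}
\end{equation}
for all $f\in\cF$, $\|\lambda\|_2\le2$ and $\nu\in\R$ with $|\nu|\|a\|_\infty\le2$. On this event, $\bar\gamma\asymp d^{1/p}/\sqrt n$ and
\begin{equation}\label{eq:mom}
\sum_j(1+|v_j(\lambda)|)^{2k}\le Cd\qquad\text{whenever }\|\lambda\|_2\le2.
\end{equation}
\end{lemma}

From now on we work on this event. The law of $S_\lambda$ does not depend on the signs of the $\lambda_i$, and $|\rho(\lambda)|\le\|\lambda\|_2$. So \eqref{eq:conc} compares $\sum_jf(v_j(\lambda))$ with $\sum_j\E f(\rho(\lambda)a_j+S_\lambda)$, however the labels were flipped. It also allows $f$ to depend on the data.

\textbf{A separable form of the margin problem.} For $\tau\ge0$, let $H_\tau(v)=\max_{|x|\le1}(xv-\tau x^2/2)$ be the Huber function.

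\begin{lemma}\label{lem:dual}
There are $A,B\in[0,1]$ with $\max\{A,B\}=1$, and a positive multiple $u$ of $w$, with the following properties. Let $\phi(x)=Ax^2/2+B|x|^q/q$ if $p>1$. If $p=1$, then $B>0$, and we let $\phi(x)=Ax^2/2$ for $|x|\le1/B$ and $\phi(x)=\infty$ otherwise. Let $f$ be the convex conjugate of $\phi$. Then
\[
V:=\sqrt n\min_iz_i^\top u-\sum_j\phi(u_j)=\min_{\lambda\in\Lambda}Q(\lambda),\qquad Q(\lambda):=\sum_jf(v_j(\lambda)),
\]
and $u_j\in\partial f(v_j(\lambda^*))$ for every minimizer $\lambda^*$. Moreover, $|f'(v)|\le(1+|v|)^k$, so $f\in\cF$, and
\begin{equation}\label{eq:curv}
f=B^{-1}H_{A/B}\quad(p=1),\qquad f''(v)\asymp\frac1{A+B^{p-1}|v|^{2-p}}\quad(p>1,\ v\ne0).
\end{equation}
\end{lemma}

For this $f$, the gain from a signal coordinate of size $b$ is
\[
G(b)=\E f(b+S)-\E f(S).
\]
This function is even, convex and nonnegative.

\textbf{The dual weights and the norms of the classifier.} The next lemma shows that reweighting the examples cannot remove the gain.

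\begin{lemma}\label{lem:loc}
Every minimizer satisfies $\|\lambda^*-\bar\lambda\|_2\le\rho_0$, and
\[
V\ge d\,\E f(S)+\sum_jG(\rho_0a_j)-C\sqrt{nd}.
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
We have $\|u\|_2\asymp\sqrt d$, $\|w\|_\infty\lesssim\sqrt{n^m/d}$ and $\|w\|_q\gtrsim d^{1/q-1/2}$. If $p\ge2$ or $g\le1/2$, then $\|w\|_q\lesssim d^{1/q-1/2}$. If $p<2$, then $A\asymp g$.
\end{lemma}

\textbf{The size of the gain.} Write $W_-=W_{1/K}$ and $W_+=W_K$.

\begin{lemma}\label{lem:gain}
There is a constant $K\ge2$ such that $G(\rho_0b)\gtrsim b^2W_-(b)$ and $G(2b)\lesssim b^2W_+(b)$ for $0<|b|\le1$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $1\le p<2$ and $0<|b|\le1$, and put $W^*(b)=1+n^{-1/2}(g+|b|^{2-p})^{-1}$.
\begin{enumerate}
\item[(i)] For every noise law, $W_+(b)\lesssim W^*(b)$.
\item[(ii)] For every noise law, $W_-(b)\gtrsim1$ if $p>1$, or $n$ is even, or $g+|b|\ge C/\sqrt n$.
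\item[(iii)] For Rademacher noise and even $n$, $W_-(b)\gtrsim W^*(b)$.
\item[(iv)] For Rademacher noise and odd $n$, $W_+(b)\lesssim1$. If also $p=1$ and $g+|b|<1/(K\sqrt n)$, then $W_+(b)=0$.
\end{enumerate}
\end{lemma}

\textbf{The training iterates.} Convergence to $w$ goes back to \cite{Li}. We include a version, proved by the perceptron argument \cite{Nov}, that covers the nonsmooth case $p=1$.

\begin{lemma}\label{lem:gd}
Let $\eps<\bar\gamma$ and $\Gamma=\max_i\|z_i\|_2+\eps\sqrt d$. Suppose that $\pi_t:=\alpha_tL(\theta_t)\in(0,\bar\pi]$ for all $t$, and put $\Pi_t=\sum_{l<t}\pi_l$. Then, for $t\ge1$,
\[
\bigg\|\frac{\theta_t}{\|\theta_t\|_2}-w\bigg\|_2^2\le\frac2\gamma\sqrt{\frac{2\log n+\bar\pi\Gamma^2}{\Pi_t}} .
\]
\end{lemma}

Since $\gamma\ge g\bar\gamma/\sqrt d$, the steps $\alpha_t=1/(\Gamma^2L(\theta_t))$ bring the normalized iterate within $\min\{1/d,\gamma/(2\Gamma)\}$ of $w$ after $\mathrm{poly}(d,1/g)$ iterations. From then on it fits all perturbed examples. It also satisfies \eqref{eq:main} and the bounds on $w$ in Lemma~\ref{lem:norm}, and hence all our risk bounds. A constant step gives convergence whenever the loss stays bounded. Indeed, if $\Pi_t$ stayed bounded, so would $\theta_t$, and then $\pi_t$ would be bounded below, a contradiction.

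\textbf{Completing the proofs.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v(\bar\lambda)=\beta a+N$, where $N=n^{-1/2}\sum_is_i\zeta_i$. A minimum is at most an average, so $V\le(\beta a+N)^\top u-\sum_j\phi(u_j)$. Let $|\nu|\|a\|_\infty\le2$. Fenchel's inequality and \eqref{eq:conc} give
\[
V+(\nu-\beta)a^\top u\le\sum_jf(\nu a_j+N_j)\le d\,\E f(S)+\sum_jG(\nu a_j)+C\sqrt{nd}.
\]
When we subtract the bound of Lemma~\ref{lem:loc}, the terms $d\,\E f(S)$ cancel:
\[
(\nu-\beta)\,a^\top u\le\sum_j\big[G(\nu a_j)-G(\rho_0a_j)\big]+C\sqrt{nd}.
\]
Taking $\nu=0$, and then $\nu=\pm2T$, we obtain
\[
\beta\,a^\top u\ge\sum_jG(\rho_0a_j)-C\sqrt{nd},\qquad
T|a^\top u|\le\sum_jG(2Ta_j)+C\sqrt{nd}.
\]
Here $\beta\asymp1$ and $a^\top u=\sqrt n\|u\|_2\,\mu^\top w$, with $\sqrt n\|u\|_2\asymp\sqrt{nd}$. Since $M_\pm(\mu)=(nd)^{-1/2}\sum_ja_j^2W_\pm(a_j)$, Lemma~\ref{lem:gain} gives \eqref{eq:main}.

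Finally, $\tilde\cR_0(w)=\PP[w^\top\xi\le-\mu^\top w]$ for a fresh $\xi$. Hoeffding's inequality gives the first bound in \eqref{eq:risk}. Lemma~\ref{lem:be} and the bound on $\|w\|_\infty$ give the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
For flat $\mu$, put $b=\sqrt{n/d}\,\|\mu\|_2$. Then $M_\pm(\mu)=(\|\mu\|_2/\mu_{\rm std})^2W_\pm(b)$. By Theorem~\ref{thm:main}, \eqref{eq:above} holds if $M_-(\mu)\gtrsim\|\mu\|_2/\mu_*$ whenever $\|\mu\|_2\ge C\mu_*$. Also, \eqref{eq:below} holds if $M_+\lesssim1$ at a flat vector of norm $c\mu_*$: take $T=c\mu_*/\|\mu\|_2$. This $T$ is admissible because all three thresholds are at most $\sqrt{d/n}$.

(a) Here $W_\pm\asymp1$, by definition if $p\ge2$ and by Lemma~\ref{lem:ball}(i),(ii) otherwise.

(b) Lemma~\ref{lem:ball}(i) and $g\ge0$ give
\begin{equation}\label{eq:even}
M_+(\mu)\lesssim\bigg(\frac{\|\mu\|_2}{\mu_{\rm std}}\bigg)^2+\bigg(\frac{\|\mu\|_2}{n^{1/p-1/2}d^{1/(2q)}}\bigg)^p,
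\end{equation}
which is bounded when $\|\mu\|_2\le\mu_{\rm even}$.

(c) If $\|\mu\|_2\ge\mu_{\rm even}\ge1$, then $g\le b\le b^{2-p}$. By Lemma~\ref{lem:ball}(iii), $M_-(\mu)$ is then at least a constant times the right side of \eqref{eq:even}, which is at least $\|\mu\|_2/\mu_{\rm even}$. The other direction is (b).

(d) For $p>1$, we have $W_\pm\asymp1$ by definition or by Lemma~\ref{lem:ball}(ii),(iv). Let $p=1$. If $\|\mu\|_2\ge C\mu_{\rm odd}$, then $b\ge C/\sqrt n$. So $W_-(b)\gtrsim1$ and $M_-(\mu)\gtrsim\|\mu\|_2/\mu_{\rm odd}$. Now consider norm $c\mu_{\rm odd}$. If $\mu_{\rm odd}=\mu_{\rm std}$, then $M_+\lesssim1$ because $W_+\lesssim1$. Otherwise $g+b\le2c/\sqrt n$, and $M_+=0$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $r_*=1/2$, use Rademacher noise and Theorem~\ref{thm:thr}(d). Otherwise put $\alpha=2r_*/(1-2r_*)$ and $n=2l+1$. Let $Y\sim\mathrm{Beta}(\alpha/n,\alpha/n)$ if $\alpha>0$, and let $Y$ be uniform on $\{0,1\}$ if $\alpha=0$. Take the noise to be $(l+Y)/(l+1)$ times an independent uniform sign. Its absolute value lies in $[1/2,1]$. In the rest of this proof, constants may depend on $n$ and $\alpha$.

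If at least $l+2$ of the $n$ signs agree, then $\sqrt n|S|\ge(l+2)l/(l+1)-(l-1)\ge1$. Otherwise the majority set $I$ has $l+1$ elements, and
\[
\sqrt n\,|S|=\frac1{l+1}\Big(\sum_{i\in I}Y_i+\sum_{i\notin I}(1-Y_i)\Big).
\]
The $n$ summands are independent copies of $Y$, and $\PP[Y\le h]\asymp h^{\alpha/n}$ for $0<h\le1$. The probability that their sum is at most $h$ lies between $\PP[Y\le h/n]^n$ and $\PP[Y\le h]^n$. Hence $\PP[|S|\le h]\asymp h^\alpha$ for $0<h\le1$.

With $b=\sqrt n\,d^{r-1/2}\ge g$, this gives
\[
M_\pm(\mu)\asymp\sqrt d\,b^{1+\alpha}\asymp d^{(1+\alpha)(r-r_*)} .
\]
If $r>r_*$, then \eqref{eq:main} gives $\mu^\top w\to\infty$. If $r<r_*$, then $T=d^{r_*-r}$ is admissible for large $d$ and gives $|\mu^\top w|\lesssim d^{r-r_*}$. Now apply \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
We have $\tilde\cR_{\eps_0}(w)=\PP[w^\top\xi\le\eps_0\|w\|_q-\mu^\top w]$. Bound $\mu^\top w$ by \eqref{eq:main} with $T=1$, and bound $\|w\|_q$ by Lemma~\ref{lem:norm}. Hoeffding's inequality for the lower and upper tails of $w^\top\xi$ gives the two claims.
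\end{proof}

\section{Conclusions and Future Work}

The threshold $(d/n)^{1/4}$ governs adversarial training at all radii when $p\ge2$, and at all radii outside a window of relative width $O(n^{-1/2})$ below the margin when $p<2$. Inside that window, the fine structure of the noise can lower the exponent of $d$ to $1/(2q)$. For $p=1$ it can also raise the exponent to $1/2$.

Our analysis does not cover unbounded or asymmetric noise, signals with coordinates larger than $c/\sqrt n$, or $p=\infty$. It would also be interesting to know whether networks trained with sign-based optimizers show a similar dependence on parity.

\appendix

\section{Comparison with Chen, Cao \& Gu and Barzilai \& Shamir}\label{app:cmp}

Chen, Cao and Gu \cite{CCG} prove upper bounds for general sub-Gaussian noise, small $\eta$, bounded $\eps$ and $d\gtrsim\max\{n\|\mu\|_2^2,n^2\log n\}$. They argue through the ratios of the losses along the trajectory, and we do not use their lemmas. We restrict the noise law and $\|\mu\|_\infty$, and for $p>5/2$ we need a larger dimension. In return we obtain two-sided bounds for every $\eta<1/2$ and every $\eps\le\bar\gamma$. At $\eps=0$, Theorem~\ref{thm:thr}(a) gives the known rate \cite{CGB,WT,HVZ}.

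Barzilai and Shamir \cite{BS} study regression with a few signal coordinates. They show that minimum $\ell_q$-norm interpolation with $q\in(1,\infty]$ can be benign for sub-Gaussian inputs much as it is for Gaussian ones. Their example of non-Gaussian behavior concerns $q=1$ and needs $d>2n2^n$. Our examples concern $q\in(2,\infty]$, need only $d\gg n^3$, and include improvements over the Gaussian threshold. Both proofs use duality and uniform concentration. They replace the expected dual objective by its Gaussian approximation. The parity effect is smaller than the error of that approximation, so we keep the expectation exact and let its leading term cancel.

\section{Proof of Key Technical Lemmas}\label{app:proofs}

We use three facts repeatedly.
\begin{itemize}
\item[(F1)] If $f$ is even and convex and $X$ is symmetric, then $b\mapsto\E f(b+X)$ is even and convex. It is therefore nondecreasing in $|b|$.
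\item[(F2)] For $\lambda\in\Lambda$, exchangeability gives $\E[S_\lambda\mid S]=S$. So $\E\psi(S_\lambda)\ge\E\psi(S)$ for convex $\psi$.
\item[(F3)] By Lemma~\ref{lem:be}, $\PP[S\in J]\le C|J|+C/\sqrt n$ for every interval $J$. If $J\subset[-5,5]$, then also $\PP[S\in J]\ge c|J|-C/\sqrt n$.
\end{itemize}
The constant $C_0$ is chosen after all other constants.

\subsection{Proof of Lemma~\ref{lem:conc}}

The $s_i$ are independent with mean at least $4\rho_0$, so $\PP[\beta<2\rho_0]\le e^{-cn}$.

Let $X(f,\lambda,\nu)$ be the centered sum in \eqref{eq:conc}. All arguments of $f$ lie in $[-4\sqrt n,4\sqrt n]$. Give the index set the pseudometric
\[
D=\sup_{|v|\le4\sqrt n}\frac{|f(v)-\tilde f(v)|}{(1+|v|)^{m+1}}+\|\lambda-\tilde\lambda\|_2+|\nu-\tilde\nu|\,\|a\|_\infty ,
\]
under which its diameter is at most $C$.

\emph{Increments.} Fix two indices at distance $D>0$ and a coordinate $j$. Let $v,\tilde v$ be the two arguments, and put $U=1+|v|+|\tilde v|+|v-\tilde v|/D$. Then $U\le C\sqrt n$, and $U$ has sub-Gaussian norm at most $C$ by Hoeffding's inequality. The difference $Z=f(v)-\tilde f(\tilde v)$ satisfies $|Z|\le2DU^{m+1}$. For every integer $l\ge2$,
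\[
\E|Z|^l\le(2D)^l(C\sqrt n)^{(m-1)(l-2)}\,\E U^{2l+2(m-1)}\le l!\,(CD)^2\big(Cn^{(m-1)/2}D\big)^{l-2}.
\]
The coordinates are independent. By Bernstein's inequality, the increment of $X$ exceeds $CD(\sqrt{dx}+n^{(m-1)/2}x)$ in absolute value with probability at most $2e^{-x}$.

\emph{Entropy.} Cover $[0,4\sqrt n]$ by $[0,1]$ and $O(\log n)$ intervals $[2^l,2^{l+1}]$. For $f\in\cF$, the function $x\mapsto2^{-l(m+1)}f(2^lx)$ on $[1,2]$ is convex, bounded by $C$ and $C$-Lipschitz. So is $f$ on $[0,1]$. Apply Lemma~\ref{lem:br} on each interval, and the volume bound to $(\lambda,\nu)$. The covering number $\mathcal N(h)$ of the index set then satisfies $\log\mathcal N(h)\le Cnh^{-1/2}$.

Since $X=0$ when $f=0$, Lemma~\ref{lem:chain} with $x=n$ gives $\sup|X|\le C(\sqrt{nd}+n^{(m+1)/2})$ with probability at least $1-e^{-n}$. As $d\ge n^m$, this proves \eqref{eq:conc}. The total failure probability is at most $\delta$.

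\emph{Consequences.} The choice $f(v)=((1+|v|)^{2k}-1)/(2k)$ gives \eqref{eq:mom}. Since $\max\{2,p\}\le2k$,
\begin{equation}\label{eq:vbar}
\|v(\bar\lambda)\|_2\lesssim\sqrt d,\qquad\|v(\bar\lambda)\|_p\lesssim d^{1/p}.
\end{equation}
For $\lambda\in\Lambda$ we have $\|\lambda\|_2\ge1$. Put $\lambda'=\lambda/\|\lambda\|_2$. Then $\E S_{\lambda'}^2\ge\kappa$ and $\E S_{\lambda'}^4\le3$, so $\E|S_{\lambda'}|\ge c$. Using $f=|\cdot|$ and (F1),
\[
d^{1-1/p}\|v(\lambda)\|_p\ge\|v(\lambda')\|_1\ge d\,\E|S_{\lambda'}|-C\sqrt{nd}\ge cd .
\]
By the minimax theorem, $\sqrt n\max_{\|\theta\|_q\le1}\min_iz_i^\top\theta=\min_{\lambda\in\Lambda}\|v(\lambda)\|_p\asymp d^{1/p}$. This value is positive, so it is attained on the unit sphere and equals $\sqrt n\bar\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

For $\sigma>0$, put $u=\sigma w$ and $A=\sqrt n\gamma/\sigma$. Put $B=\sqrt n\eps/\|u\|_q^{q-1}$ if $p>1$, and $B=1/\|u\|_\infty$ if $p=1$. Since $\bar\gamma>0$, the numbers $\gamma$ and $\eps$ are not both zero. So $\max\{A,B\}$ decreases continuously from $\infty$ to $0$ in $\sigma$, and we choose $\sigma$ to make it $1$.

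Let $F(\theta)=\sqrt n\min_iz_i^\top\theta-\sum_j\phi(\theta_j)$. For $p>1$, \eqref{eq:margin} and homogeneity give
\[
F(\theta)\le\Big[\sqrt n\gamma\|\theta\|_2-\tfrac A2\|\theta\|_2^2\Big]+\Big[\sqrt n\eps\|\theta\|_q-\tfrac Bq\|\theta\|_q^q\Big],
\]
with equality at $u$. By the choice of $A$ and $B$, both brackets are maximal at $u$. For $p=1$, the second bracket is replaced by $\sqrt n\eps\|\theta\|_\infty$ on the domain $\|\theta\|_\infty\le\|u\|_\infty$, and it is again maximal at $u$. So $u$ maximizes $F$.

Now $F(\theta)=\min_{\lambda\in\Lambda}[v(\lambda)^\top\theta-\sum_j\phi(\theta_j)]$, and $\Lambda$ is compact. The minimax theorem gives $V=\min_\Lambda Q$ and shows that $(u,\lambda^*)$ is a saddle point. Hence $u_j\in\partial f(v_j(\lambda^*))$.

For $p=1$, rescaling gives $f=B^{-1}H_{A/B}$, so $|f'(v)|\le1$ if $B=1$, and $|f'(v)|\le|v|$ if $A=1$. For $p>1$ and $v>0$, the number $x=f'(v)$ solves $v=Ax+Bx^{q-1}$. So $x$ is at most, and comparable to, $\min\{v/A,(v/B)^{p-1}\}$. This gives the bound on $f'$. Finally, $f''(v)=(A+(q-1)Bx^{q-2})^{-1}\asymp x/v$, which gives \eqref{eq:curv}. \qed

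\subsection{Proof of Lemma~\ref{lem:loc}}

Let $\lambda\in\Lambda$ with $\|\lambda-\bar\lambda\|_2=\rho_0$. We first show that
\begin{equation}\label{eq:growth}
\E f(S_\lambda)\ge\E f(S)+c .
\end{equation}
By \eqref{eq:curv}, there is a function $\psi=H_\tau(\cdot-x_0)$ with $\tau\in[0,1]$ such that $f-c\psi$ is convex. For $p>1$, take $x_0=2$ and $\tau=1$, since $f''\gtrsim1$ on $[1,3]$. For $p=1$, take $x_0=0$ and $\tau=A$: either $B=1$ and $f=\psi$, or $A=1$ and $f''=1$ on $[-1,1]$. By (F2), it suffices to prove \eqref{eq:growth} for $\psi$.

Put $X=S_\lambda-S$ and $\mathcal E=\{|S-x_0|\le h\}$, where $h\in(0,1)$. Off $\mathcal E$, apply Jensen's inequality conditionally on $S$. On $\mathcal E$, use that $H_\tau$ is $1$-Lipschitz and $H_\tau\ge H_1$. This gives
\[
\E\psi(S_\lambda)-\E\psi(S)\ge\E\big[(H_1(X)-2h)\mathbf 1_{\mathcal E}\big].
\]
Let $\hat\sigma^2=(\sum_i\xi_i^2-S^2)/(n-1)$ be the sample variance, so that $\E|\hat\sigma^2-\E\xi_1^2|\le C/\sqrt n$. The event $\mathcal E$ is invariant under permutations of the $\xi_i$, and the coordinates of $\lambda-\bar\lambda$ sum to zero. Therefore
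\[
\E[X^2\mathbf 1_{\mathcal E}]=\rho_0^2\,\E[(\xi_1^2-\xi_1\xi_2)\mathbf 1_{\mathcal E}]=\rho_0^2\,\E[\hat\sigma^2\mathbf 1_{\mathcal E}]\ge\rho_0^2\big(\kappa\PP[\mathcal E]-C/\sqrt n\big).
\]
If $n\ge C/h^2$, then (F3) gives $\PP[\mathcal E]\asymp h$, and the last expression is at least $ch$. We also have $\E X^6\le C$ and
\[
H_1(x)\ge\tfrac12\sqrt h\,(x^2-h^2x^6)\qquad\text{for all }x,
\]
as one checks separately for $|x|\le h^{-1/2}$ and $|x|>h^{-1/2}$. Hence $\E\psi(S_\lambda)-\E\psi(S)\ge ch^{3/2}-Ch^2$. Taking $h$ to be a small constant proves \eqref{eq:growth}.

By \eqref{eq:conc}, (F1), \eqref{eq:growth} and the bound on $f'$,
\[
Q(\lambda)\ge d\,\E f(S)+cd-C\sqrt{nd},\qquad
Q(\bar\lambda)\le d\,\E f(S)+Cd\|a\|_\infty+C\sqrt{nd}.
\]
For large $C_0$, it follows that $Q(\lambda)>Q(\bar\lambda)$ for all $\lambda\in\Lambda$ at distance $\rho_0$ from $\bar\lambda$. Since $Q$ is convex, $\|\lambda^*-\bar\lambda\|_2\le\rho_0$. In particular, $\rho(\lambda^*)\ge\beta-\rho_0\ge\rho_0$. By \eqref{eq:conc}, (F2) and (F1),
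\[
V=Q(\lambda^*)\ge\sum_j\E f\big(\rho(\lambda^*)a_j+S_{\lambda^*}\big)-C\sqrt{nd}\ge\sum_j\E f(\rho_0a_j+S)-C\sqrt{nd}.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

We have $\|\lambda^*\|_2\le2$ and $|u_j|\le(1+|v_j(\lambda^*)|)^k$. So \eqref{eq:mom} gives $\|u\|_2\lesssim\sqrt d$. Since $|v_j(\lambda^*)|\le4\sqrt n$, we also get $\|u\|_\infty\lesssim n^{k/2}\le n^{m/2}$.

Since $A,B\le1$, we have $f(1)=\max_x(x-\phi(x))\ge c$. So $\E f(S)\ge c$ by (F3), and Lemma~\ref{lem:loc} gives $cd\le V\le v(\bar\lambda)^\top u$. H\"older's inequality and \eqref{eq:vbar} now give $\|u\|_2\gtrsim\sqrt d$ and $\|u\|_q\gtrsim d^{1/q}$. The first three claims follow.

If $p\ge2$, then $\|w\|_q\le d^{1/q-1/2}$ by H\"older's inequality. If $g\le1/2$, then $\eps\gtrsim d^{1/p}/\sqrt n$, and the same bound follows up to a constant from
\[
\eps\|w\|_q\le\min_iz_i^\top w\le n^{-1/2}\|v(\bar\lambda)\|_2\lesssim\sqrt{d/n}.
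\]

Finally, let $p<2$. By the construction of $A$, we have $A\asymp\gamma\sqrt{n/d}$. Let $\bar\theta$ be an $\ell_2$-unit vector in a direction that attains $\bar\gamma$. Then
\[
g\bar\gamma\,d^{1/q-1/2}\le(\bar\gamma-\eps)\|\bar\theta\|_q\le\gamma\le g\bar\gamma\|w\|_q .
\]
So $A\gtrsim g$ always, and $A\lesssim g$ if $g\le1/2$. If $g>1/2$, then $A\le1\le2g$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}

We show that, for a constant $K_1\ge1$,
\begin{equation}\label{eq:G}
b^2W_{1/K_1}(b)\lesssim G(b)\lesssim b^2W_{K_1}(b)\qquad(0<b\le2).
\end{equation}
The lemma then follows with $K=K_1/\rho_0$, because $W_{1/K_1}(\rho_0b)\ge W_{1/K}(b)$ and $W_{K_1}(2b)\le W_K(b)$.

Unless $p=1$ and $A=0$, the function $f'$ is locally absolutely continuous. By the symmetry of $S$,
\begin{equation}\label{eq:taylor}
G(b)=\frac12\,\E\int_{-b}^b(b-|x|)\,f''(S+x)\,dx .
\end{equation}

\emph{Case 1: $p\ge2$, or $p<2$ and $A=1$.} By \eqref{eq:curv}, $f''(v)\lesssim(1+|v|)^{k-1}$, and $f''\gtrsim1$ on $(1,3)$ or on $(-1,1)$. So \eqref{eq:taylor} and (F3) give $G(b)\asymp b^2$. This is \eqref{eq:G} if $p\ge2$. If $p<2$, then $g\asymp1$ by Lemma~\ref{lem:norm}. Hence $W_{1/K_1}\le1/g\lesssim1$. Also $W_{K_1}\gtrsim1$ for large $K_1$, because $\PP[|S|\le2]\ge3/4$.

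\emph{Case 2: $1<p<2$ and $B=1$.} Here $f''(v)\asymp(g+|v|^{2-p})^{-1}$. It suffices to show that, for all $s\in\R$,
\[
\int_{-b}^b\frac{b-|x|}{g+|s+x|^{2-p}}\,dx\asymp\frac{b^2}{g+(b+|s|)^{2-p}} .
\]
The lower bound follows from $|s+x|\le b+|s|$. If $|s|\ge2b$, the upper bound follows from $|s+x|\ge(b+|s|)/3$. If $|s|<2b$, the integral is at most $b^2/g$, and also at most $b\int_{-3b}^{3b}|x|^{p-2}dx\lesssim b^p$.

\emph{Case 3: $p=1$ and $B=1$.} Here $f=H_A$. If $U$ is an independent uniform variable on $[-1,1]$, then $H_A(v)=\E|v+AU|-A/2$. Since $S+AU$ is symmetric,
\[
G(b)=\E\,(b-|S+AU|)_+ .
\]
Given $S$, the event $|S+AU|\le b$ requires $|S|\le A+b$, and it has probability at most $\min\{1,b/A\}\le2b/(A+b)$.

Conversely, suppose that $|S|\le(A+b)/4$. The intervals $[S-A,S+A]$ and $[-b/2,b/2]$ then overlap in length at least $\min\{b,3A/4\}$. So $|S+AU|\le b/2$ has conditional probability at least $3b/(8(A+b))$. This also holds when $A=0$, where the probability is $1$. Therefore
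\[
\frac{3b^2}{16}\cdot\frac{\PP[|S|\le(A+b)/4]}{A+b}\le G(b)\le2b^2\,\frac{\PP[|S|\le A+b]}{A+b}.
\]
Since $A\asymp g$, this is \eqref{eq:G}. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $P(h)=\PP[|S|\le h]$. By (F3), $P(h)\le Ch+\omega$ with $\omega=C/\sqrt n$. For Rademacher noise and odd $n$, the values of $S$ are odd multiples of $n^{-1/2}$, each with probability at most $n^{-1/2}$. In that case we may take $\omega=0$, and $P(h)=0$ for $h<n^{-1/2}$.

For $p=1$, these facts give (i) and (iv) directly. For $1<p<2$, the function $\chi(h)=(g+(|b|+h)^{2-p})^{-1}$ is decreasing and at most $h^{p-2}$. So
\[
\E\chi(|S|)\le\chi(1)-\int_0^1\chi'(h)P(h)\,dh\le\chi(1)+\omega\chi(0)+C\int_0^1\chi(h)\,dh\le C+\omega\chi(0),
\]
which again gives (i) and (iv).

For $p>1$, part (ii) follows from $P(2)\ge3/4$. For $p=1$, we need $P(h)\gtrsim h$ at $h=(g+|b|)/K\le1$. If $g+|b|\ge C/\sqrt n$, this follows from (F3). If $n$ is even, then $S$ has the law of $(S'-S'')/\sqrt2$, where $S'$ and $S''$ are independent normalized sums of $n/2$ noise variables. Partition $[-2,2]$ into $\lceil4/h\rceil$ intervals $J$ of length at most $h$. By the Cauchy--Schwarz inequality,
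\[
P(h)\ge\sum_J\PP[S'\in J]^2\ge\frac{(3/4)^2}{\lceil4/h\rceil}\gtrsim h .
\]

For (iii), note that $W_-(b)\ge\PP[S=0]/(g+|b|^{2-p})$ and $\PP[S=0]=2^{-n}\binom n{n/2}\ge(2n)^{-1/2}$. Combine this with (ii). \qed

\subsection{Proof of Lemma~\ref{lem:gd}}

The update is $\theta_{t+1}=\theta_t+\pi_th_t$ with $h_t=\sum_i\omega_iz_i-\eps\sigma_t$. Here $\omega_i\propto e^{-z_i^\top\theta_t}$ is a probability vector, $\|\sigma_t\|_p\le1$ and $\sigma_t^\top\theta_t=\|\theta_t\|_q$. Thus $\|h_t\|_2\le\Gamma$ and $w^\top h_t\ge\gamma$, so $w^\top\theta_t\ge\gamma\Pi_t$.

The entropy of $\omega$ is at most $\log n$, so $\sum_i\omega_iz_i^\top\theta_t\le\min_iz_i^\top\theta_t+\log n$. By \eqref{eq:margin}, $\theta_t^\top h_t\le\gamma\|\theta_t\|_2+\log n$. With $E=2\log n+\bar\pi\Gamma^2$, it follows that
\[
\|\theta_{t+1}\|_2^2\le(\|\theta_t\|_2+\gamma\pi_t)^2+E\pi_t .
\]
By induction, $\|\theta_t\|_2\le\gamma\Pi_t+\sqrt{E\Pi_t}$. Hence $w^\top\theta_t/\|\theta_t\|_2\ge1-\gamma^{-1}\sqrt{E/\Pi_t}$, which is the claim. \qed

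\section{Auxiliary Lemmas}

\begin{lemma}[Berry--Esseen theorem]\label{lem:be}
Under Assumption~\ref{as:noise}, for every unit vector $\theta$, the distribution functions of $\sum_j\theta_j\xi_j$ and of $N(0,\E\xi_1^2)$ differ by at most $C\|\theta\|_3^3\le C\|\theta\|_\infty$.
\end{lemma}

\begin{lemma}[Bronshtein \cite{Br}]\label{lem:br}
The convex functions on a unit interval that are bounded by $1$ and $1$-Lipschitz can be covered by $\exp(Ch^{-1/2})$ balls of radius $h$ in the supremum norm.
\end{lemma}

\begin{lemma}[Dirksen \cite{Di}, Theorem 3.5 and inequality (4)]\label{lem:chain}
Let $(X_s)$ be a separable process on a pseudometric space with distance $D$, diameter $\Delta$ and covering numbers $\mathcal N(h)$. Suppose that
$\PP[|X_s-X_{s'}|>D(s,s')(L_2\sqrt x+L_1x)]\le2e^{-x}$ for all $s,s'$ and $x\ge0$. Then, for any $s_0$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
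\sup_s|X_s-X_{s_0}|\le CL_2\Big(\int_0^\Delta\sqrt{\log\mathcal N(h)}\,dh+\Delta\sqrt x\Big)+CL_1\Big(\int_0^\Delta\log\mathcal N(h)\,dh+\Delta x\Big).
\]
\end{lemma}

\end{document}
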